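\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\err}{\mathrm{err}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\Large\bf Resistance Trees for History-Dependent Games:\\ A Sharp Condition on Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Resistance trees identify the long-run outcomes of log-linear learning when utility functions are fixed. When play feeds back into the environment, utilities depend on the whole history, and the finite Markov chain behind the method is lost. This paper determines how quickly the environment must forget for the method to survive. Let the nonincreasing sequence $\omega_m$ bound the total effect on future utilities of play that is more than $m$ steps old. Suppose that $\sum_m m^{-2}\log(1/\omega_m)=\infty$, as holds for exponential forgetting at any rate. We prove that in every such finite game the long-run probability of each action profile has a definite exponential order as the temperature vanishes. This order is the limit of the resistance-tree potentials of finite-memory truncations, and it is stable under small history-dependent changes of the utilities. The condition is sharp: whenever the series converges, there is an identical-interest game with that memory, and with large finite action sets, in which the order fails to exist and no profile is stochastically stable. As a case study, we find the exact selection criterion in a model of precautions against an endemic disease, for a complete graph and frequent revisions.
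\end{abstract}

\section{Introduction}
Many populations act in an environment that their own behavior changes. Precautions against a disease lower its prevalence and so weaken the reason to take them. Harvesting depletes a resource and so alters the return to harvesting \cite{weitz,tilman}. In such systems the utility of an action depends on everything that has been played so far.

For fixed utilities there is a general procedure for predicting the outcome of log-linear learning. Each transition is assigned a resistance, and the cheapest spanning tree directed into a state gives its \emph{stochastic potential}, the exponential rate at which its probability vanishes with the noise \cite{fw,young,alos,marden}. Collins, Hines, Barboza, and Brown \cite{collins} pointed out that no such procedure is known for history-dependent games. Using a monotone coupling, they proved that the all-one profile of a binary-action game is stochastically stable if the game is aligned with a suitable potential game; see also \cite{collins2}. Their theorem needs no assumption on memory, but it is a sufficient condition for one particular profile.

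Tree methods have been carried to infinite state spaces when the noiseless dynamics has finitely many recurrent pieces \cite{kifer,newton}. Newton \cite{newton} also shows that finite discretizations can select the wrong states. For a learning process with infinite, geometrically weighted memory, Aurell and Karreskog \cite{aurell} prove concentration near minimal sets that are closed under best replies. In thermodynamic formalism, zero-temperature exponents are known to exist when the maximizing measure is unique \cite{blt}. For contracting systems with state-dependent weights, Mengue and Oliveira \cite{mengue} describe the exponents under the assumption that they exist.

In this paper we give a resistance-tree theorem whose only hypothesis concerns how fast the environment forgets. If play more than $m$ steps old has total effect at most $\omega_m$ on future utilities, with $\omega_m$ nonincreasing, the hypothesis is
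\begin{equation}\label{eq:F}
\sum_{m\ge1}\frac{\log(1/\omega_m)}{m^2}=\infty .
\end{equation}
It holds if $\omega_m$ decays like $\theta^m$ for some $\theta<1$, or like $e^{-m/\log m}$, and it fails for $e^{-m/\log^2m}$. Under \eqref{eq:F} the stochastic potential exists in every finite game and is the limit of the potentials of finite-memory truncations (Theorem~\ref{thm:main}). If in addition best replies can always bring play to rest, trees on action profiles suffice (Theorem~\ref{thm:tree}). For every memory sequence that violates \eqref{eq:F}, some finite game has no stochastic potential (Theorem~\ref{thm:sharp}). We apply the first two results to the epidemic model of \cite{collins}.

The difficulty is that a truncation to memory $m$ has exponentially many states. Adding up the errors along a spanning tree therefore works only for very fast forgetting: with $n$ binary agents it requires $\theta<1/(n+1)$. We use entropy instead. If two candidate potentials disagreed, there would be nearly cost-free cycles of play in which every window of length $m$ reveals the same real number to precision about $\omega_m$. Adjacent windows would then share about $\log(1/\omega_m)$ nats at every scale, and under \eqref{eq:F} a finite alphabet cannot carry that much redundancy.

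Two of our ingredients have close precedents. Balance of flux across cuts is known to determine exponents on finite graphs and for finitely many recurrent classes \cite{schneider,puhalskii}. Our entropy bound takes the place that Sard-type theorems have in Aubry--Mather theory \cite{ffr}.

\section{Model}
\subsection{Game Formulation}
There are $n$ agents. Agent $i$ has a finite nonempty action set $A_i$, and $A=\prod_iA_i$. A \emph{history} is a finite nonempty sequence $\alpha=(\alpha^1,\dots,\alpha^T)$ of action profiles in which consecutive profiles differ in at most one coordinate. Its length is $|\alpha|=T$, and $\A_m$ is the set of histories of length $m$. A \emph{continuation} of $\alpha$ is a possibly empty sequence $\xi$ such that the concatenation $\alpha\xi$ is a history. We write $\xi^{\le t}$ for the first $t$ terms of $\xi$, and $[a]_m$ for $m$ copies of the profile $a$.

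Following \cite{collins}, a \emph{history-dependent game} $g$ assigns utility functions $U_i^\alpha:A\to\mathbb R$ to each history $\alpha$. Let $\|U^\alpha-U^{\alpha'}\|=\max_{i,a}|U_i^\alpha(a)-U_i^{\alpha'}(a)|$.

\begin{definition}
Let $\omega=(\omega_m)_{m\ge1}$ be positive and nonincreasing. The game $g$ has \emph{memory} $\omega$ if
\[
\sum_{t=0}^{|\xi|}\big\|U^{\alpha\xi^{\le t}}-U^{\alpha'\xi^{\le t}}\big\|\le\omega_m
\]
whenever $\alpha,\alpha'$ have the same last $m$ profiles and $\xi$ is a continuation of them. We put $d_m=2\omega_m$.
\end{definition}

For example, suppose that an environment state in a bounded metric space is updated at each step by a contraction that depends on the current profile, and that utilities are H\"older in this state. Then $g$ has \emph{exponential memory}: one can take $\omega_m=C_0\theta^m$ with $\theta<1$.

\subsection{Learning in Games}
Under log-linear learning at temperature $\tau>0$, a uniformly chosen agent revises at each step. The profile that follows $\alpha$ is $b$ with probability
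\[
P^\alpha(b)=\frac1n\sum_{i:\,b_{-i}=\alpha^T_{-i}}\frac{\exp(U_i^\alpha(b)/\tau)}{\sum_{c\in A_i}\exp(U_i^\alpha(c,b_{-i})/\tau)} .
\]
When $\alpha b$ is a history, the \emph{resistance} of this step is
\[
r(b\mid\alpha)=\min_{i:\,b_{-i}=\alpha^T_{-i}}\Big(\max_{c\in A_i}U_i^\alpha(c,b_{-i})-U_i^\alpha(b)\Big),
\]
so that
\begin{equation}\label{eq:step}
(n|A|)^{-1}e^{-r(b\mid\alpha)/\tau}\le P^\alpha(b)\le e^{-r(b\mid\alpha)/\tau}.
\end{equation}
Every history admits a step of resistance zero. The resistance $r(\xi\mid\alpha)$ of a continuation is the sum over its steps. If $g$ has memory $\omega$, then
\begin{equation}\label{eq:dist}
|r(\xi\mid\alpha)-r(\xi\mid\alpha')|\le d_m\quad\text{when $\alpha,\alpha'$ have the same last $m$ profiles.}
\end{equation}
In particular, one-step resistances are bounded by some $\bar r<\infty$. For histories $y,z$ define
\[
R_L(y,z)=\inf\{r(\xi\mid y):|\xi|\le L,\ y\xi\text{ ends with }z\},\qquad R=R_\infty .
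\]

The following fact is standard for chains with infinite memory \cite{walters}. A proof is included in Section~\ref{sec:primer}.

\begin{proposition}\label{prop:limit}
If $g$ has memory $\omega$ with $\omega_m\to0$, then for each $\tau>0$ and each history $y$ the limit
\[
\mu_\tau(y)=\lim_{t\to\infty}\Pr(\text{the history at time $t$ ends with }y)
\]
exists and does not depend on the initial distribution.
\end{proposition}

A profile $a$ is \emph{stochastically stable} if $\liminf_{\tau\to0}\mu_\tau(a)>0$, and \emph{strictly} so if $\mu_\tau(a)\to1$. The \emph{stochastic potential}, when it exists, is
\[
V(y)=-\lim_{\tau\to0}\tau\log\mu_\tau(y).
\]
Profiles with $V(a)>0$ are not stochastically stable. If exactly one profile has $V(a)=0$, it is strictly stochastically stable. The potential does not decide between several profiles with $V(a)=0$, and we make no claim about such ties.

For a game with no assumption on memory, we call $\mu$ a \emph{long-run law} if it is a pointwise limit point, as $T\to\infty$, of the functions $y\mapsto T^{-1}\sum_{t\le T}\Pr(\text{the history at time $t$ ends with }y)$.

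We use the Markov chain tree theorem \cite[Ch.~6, Lemma~3.1]{fw}: in a finite irreducible chain, the stationary probability of $x$ is proportional to the sum, over spanning trees directed into $x$, of the product of the transition probabilities on the tree.

The \emph{$m$-truncation} of $g$ evaluates utilities on the last $m$ profiles of the history. It induces an irreducible chain on $\A_m$, in which the edge from $x$ to the last $m$ profiles of $xb$ has resistance $r(b\mid x)$. Let $W_m(x)$ be the least total resistance of a spanning tree directed into $x$. By \eqref{eq:step} and the tree theorem, the truncation has stochastic potential
\[
V_m(a)=\min_{x\in\A_m\text{ ending with }a}W_m(x)-\min_{x\in\A_m}W_m(x).
\]

\section{Main Contribution}
An \emph{$s$-approximation} of $g$ is a pair $(g',\tau)$, where $g'$ is any history-dependent game on $A$ and
\[
\tau+\sup_\alpha\|U'^\alpha-U^\alpha\|\le s .
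\]
Nothing is assumed about the memory of $g'$.

\begin{theorem}\label{thm:main}
Let $g$ have memory $\omega$ satisfying \eqref{eq:F}.
\begin{enumerate}
\item The stochastic potential $V(y)$ exists and is finite for every history $y$, and $V(a)=\lim_{m\to\infty}V_m(a)$ for every $a\in A$.
\item Let $\err(s)$ be the supremum of $|\tau\log\mu(a)+V(a)|$ over $a\in A$, $s$-approximations $(g',\tau)$, and their long-run laws $\mu$. Then $\err(s)\to0$ as $s\to0$.
\item If $\omega_m=C_0\theta^m$ with $\theta<1$, then there is $p>0$ such that $\err(s)=O(s^p)$ as $s\to0$, and $|V_m(a)-V(a)|=O(\theta^{pm})$.
\end{enumerate}
\end{theorem}

In many games the trees can be drawn on action profiles. Call $a$ a \emph{rest profile} if $r(a\mid[a]_m)\to0$ as $m\to\infty$. Say that $g$ \emph{settles} on a set $E$ of rest profiles if for every history $\alpha$ there is $b\in E$ with $R(\alpha,[b]_k)=0$ for all $k$. For instance, inertia in the learning rule can be modeled by adding an agent with a single action, and then every game settles on $E=A$.

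For $a,b\in E$ and a history $z$, put
\[
\rho(a,z)=\lim_{m\to\infty}R([a]_m,z),\qquad\rho_{ab}=\sup_k\rho(a,[b]_k).
\]
The limit exists by \eqref{eq:dist} when $\omega_m\to0$. Thus $\rho_{ab}$ is the least resistance of going from rest at $a$ to rest at $b$ while the environment reacts. Let $W(a)$ be the least total $\rho$-weight of a spanning tree on $E$ directed into $a$.

\begin{theorem}\label{thm:tree}
If $g$ has memory $\omega$ satisfying \eqref{eq:F} and settles on $E$, then for every history $z$,
\[
V(z)=\min_{a\in E}\big(W(a)+\rho(a,z)\big)-\min_{a\in E}W(a).
\]
\end{theorem}

Condition \eqref{eq:F} cannot be weakened in Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:sharp}
Let $\omega$ be positive and nonincreasing and violate \eqref{eq:F}, and let $n\ge1$. There is an $n$-agent identical-interest game with finite action sets and memory $\omega$, for which $\mu_\tau$ exists and has the following property. For some partition $A=A^-\cup A^+$, some $c>0$, and some temperatures $\tau_K\to0$, all large $K$ satisfy
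\[
\mu_{\tau_K}(A^-)\le e^{-c/\tau_K}\ \ (K\text{ even}),\qquad\mu_{\tau_K}(A^+)\le e^{-c/\tau_K}\ \ (K\text{ odd}).
\]
Hence no profile is stochastically stable, and $V(a)$ fails to exist for some $a\in A$.
\end{theorem}

Theorems~\ref{thm:tree} and~\ref{thm:sharp} are proved in Sections~\ref{sec:tree} and~\ref{sec:sharp}. Theorem~\ref{thm:main} rests on one estimate, which is proved in Section~\ref{sec:lemma}. With $\log^+=\max(\log,0)$, let $\Delta_M$ be the largest $\Delta$ such that
\begin{equation}\label{eq:Delta}
\sum_{k\ge0:\ 2^k\le M}2^{-k-1}\log^+\frac{\Delta}{176\,d_{2^k}}\le\log|A| .
\end{equation}

\begin{lemma}\label{lem:key}
Let $g$ have memory $\omega$. For each $M\ge1$ there is $s_M>0$ such that, if $\mu',\mu''$ are long-run laws of $s_M$-approximations $(g',\tau')$ and $(g'',\tau'')$, then
\[
|\tau'\log\mu'(z)-\tau''\log\mu''(z)|\le\Delta_M+11d_M\qquad\text{for all }|z|\le M .
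\]
For exponential memory one can take $s_M\ge e^{-CM}$, with $C$ independent of $M$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\omega$ is monotone, grouping terms dyadically shows that \eqref{eq:F} is equivalent to $\sum_k2^{-k}\log(1/d_{2^k})=\infty$. Hence $d_M\to0$, and for each fixed $\Delta>0$ the left side of \eqref{eq:Delta} tends to infinity with $M$. It follows that $\Delta_M\to0$.

Applying Lemma~\ref{lem:key} to $g$ itself at two temperatures shows that $\tau\log\mu_\tau(z)$ is Cauchy as $\tau\to0$, so $V$ exists. Taking $g''=g$ and $\tau''\to0$ gives $\err(s_M)\le\Delta_M+11d_M$, which proves part~2. The utilities of the $m$-truncation are within $\omega_m$ of those of $g$. Hence $|V_m(a)-V(a)|\le\err(2\omega_m)$, which completes part~1.

For part~3 let $c=\log(1/\theta)$ and $m_0=\max\{1,(2/c)\log(352C_0/\Delta_M)\}$. At $\Delta=\Delta_M$, each term of \eqref{eq:Delta} with $2^k\ge m_0$ is at least $c/4$. So $[m_0,M]$ contains at most $4\log|A|/c$ powers of two, and $M\le\Lambda m_0$ with $\Lambda=2^{1+4\log|A|/c}$. For $M>\Lambda$ this gives $\Delta_M\le352C_0\theta^{M/(2\Lambda)}$. Choosing $M=\lfloor C^{-1}\log(1/s)\rfloor$ yields $\err(s)=O(s^p)$, and the bound on $|V_m-V|$ follows.
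\end{proof}

\section{A Social Distancing Example}
We revisit the model of \cite{collins}, which couples an SIS epidemic to a graphical coordination game. Agents occupy the vertices of a graph and choose between caution (action $1$) and no caution (action $0$). When $k$ agents are cautious, the infected fraction obeys
\[
\dot I=I\big(\beta^{(k)}(1-I)-\gamma\big),\qquad\beta^{(k)}=\frac{k\beta_1+(n-k)\beta_0}{n}.
\]
We assume that $I(0)\in(0,1]$ and that the disease is endemic, meaning $0<\gamma<\beta_1<\beta_0$. Revisions occur at intervals of length $h>0$. Action $1$ earns $q+I$ for each neighbor playing $1$, where $q>0$. Action $0$ earns $1$ for each neighbor playing $0$.

The variable $1/I$ satisfies the linear equation $\frac{d}{dt}(1/I)=\beta^{(k)}-(\beta^{(k)}-\gamma)/I$. It stays in a bounded subset of $[1,\infty)$, and two solutions driven by the same play approach each other at rate at least $\beta_1-\gamma$. So the game has exponential memory, and Theorem~\ref{thm:main} applies on every graph.

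On the complete graph we can be explicit. Let $\varphi_k$ be the time-$h$ flow of $I$ with $k$ cautious agents. It is increasing in $I$ and decreasing in $k$. Define
\[
I_0^\uparrow=1-\gamma/\beta_0,\quad I_k^\uparrow=\varphi_k(I_{k-1}^\uparrow),\qquad
I_n^\downarrow=1-\gamma/\beta_1,\quad I_k^\downarrow=\varphi_k(I_{k+1}^\downarrow),
\]
and
\[
\rho^\uparrow=\sum_{k=0}^{n-1}\big(n-1-k(1+q+I_k^\uparrow)\big)^+,\qquad
\rho^\downarrow=\sum_{k=1}^{n}\big((k-1)(1+q+I_k^\downarrow)-(n-1)\big)^+ .
\]

\begin{proposition}\label{prop:sis}
Consider the complete graph with $n\ge2$ and $n\beta_0h\le1$. If $\rho^\uparrow<\rho^\downarrow$, then $\vec1$ is strictly stochastically stable. If $\rho^\uparrow>\rho^\downarrow$, then $\vec0$ is.
\end{proposition}

\begin{proof}
Put $w=1+q+I$. With $k$ cautious agents, a step up has resistance $(n-1-kw)^+$ and a step down has resistance $((k-1)w-(n-1))^+$. For $0<k<n$ at least one of these vanishes. Since $|\dot I|\le\beta_0$, the next value $w'$ satisfies $|w'-w|\le1/n$. As $w\ge1$, we get $(k+1)w'\ge kw$ for $k<n$, and $(k-2)w'\le(k-1)w$ for $k\ge2$. So a step of zero resistance can be followed by another in the same direction until $\vec0$ or $\vec1$ is reached. Staying there has zero resistance. Thus the game settles on $\{\vec0,\vec1\}$.

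By the contraction above, $\rho_{\vec0\vec1}$ is the least resistance of a path from $\vec0$ to $\vec1$ that starts with $I=I_0^\uparrow$. This value is fixed by $\varphi_0$, so by induction $I_k^\uparrow$ is nonincreasing in $k$. We claim that along any such path, $I\le I_k^\uparrow$ at each revision made with $k$ cautious agents. Indeed, the previous count was at least $k-1$, so by induction on time $I\le\varphi_k(I_{k-1}^\uparrow)=I_k^\uparrow$; for $k=0$ use $\varphi_0(I_0^\uparrow)=I_0^\uparrow$. Every path steps up from each $k<n$, so its resistance is at least $\rho^\uparrow$. The path that only steps up attains this value. Hence $\rho_{\vec0\vec1}=\rho^\uparrow$, and symmetrically $\rho_{\vec1\vec0}=\rho^\downarrow$.

Now $W(\vec1)=\rho^\uparrow$ and $W(\vec0)=\rho^\downarrow$, and leaving either profile costs at least $(n-1)\min(q,1)$. By Theorem~\ref{thm:tree}, the profile with the smaller $W$ is the only zero of $V$ in $A$.
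\end{proof}

Let $x=q+1-\gamma/\beta_0$ and $y=q+1-\gamma/\beta_1$. As $h\to0$ and then $n\to\infty$, we have $\rho^\uparrow/n^2\to1/(2+2x)$ and $\rho^\downarrow/n^2\to y^2/(2+2y)$. In this limit the criterion for caution is
\[
y^2(1+x)>1+y .
\]
It can hold with $y<1$, for instance at $x=1.5$ and $y=0.9$. Feedback can therefore select caution even though caution is risk dominated at the prevalence that it produces.

The alignment argument of \cite{collins} covers $y>1$. Proposition~2 of \cite{collins} prints this hypothesis as $q+\gamma/\beta_1>1$, with the susceptible fraction in place of the infected one. The distinction matters. For $q=1/2$, $\gamma/\beta_1=0.9$ and $\gamma/\beta_0=0.8$, all the factors $1+q+I$ above are less than $2$, so $\rho^\uparrow>\rho^\downarrow$ and Proposition~\ref{prop:sis} selects $\vec0$.

\section{Proof of Lemma~\ref{lem:key}}\label{sec:lemma}
\subsection{A Primer on Long-Run Laws}\label{sec:primer}
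Any history can be continued in exactly $|A|+m$ steps so that it ends with a prescribed element of $\A_m$. By \eqref{eq:step}, at a fixed temperature these continuations have probability bounded away from zero. The same is true in any game whose utilities are within a bounded distance of those of $g$.

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Let $f_t(\alpha)$ be the probability that $t$ steps after $\alpha$ the history ends with $y$. Fix $m\ge|y|$, and let $u_t$ and $l_t$ be the supremum and infimum of $f_t$ over histories of length at least $m$. Since $f_{t+1}(\alpha)=\sum_bP^\alpha(b)f_t(\alpha b)$, the sequence $u_t$ is nonincreasing and $l_t$ is nondecreasing.

If $\alpha,\alpha'$ have the same last $m$ profiles, the probabilities of any continuation after them differ by a factor of at most $e^{d_m/\tau}$. So $|f_t(\alpha)-f_t(\alpha')|\le e^{d_m/\tau}-1$. Steering toward the last $m$ profiles of a history at which $f_t$ is nearly minimal gives
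\[
u_{t+|A|+m}\le(1-\pi)u_t+\pi\big(l_t+e^{d_m/\tau}-1\big),
\]
with $\pi>0$ independent of $t$. Therefore $\lim_t(u_t-l_t)\le e^{d_m/\tau}-1$. Every history has length at least $m$ after $m$ more steps, so all limit points of $f_t(\alpha)$, over all $\alpha$, lie in one interval of that length. Let $m\to\infty$.
\end{proof}

A long-run law satisfies $\sum_a\mu(ay)=\mu(y)=\sum_b\mu(yb)$. It therefore gives the block probabilities of a stationary two-sided process of profiles. For an approximation of $g$, every history has $\mu(y)>0$. Moreover, $\mu(y\xi)/\mu(y)$ lies between the infimum and the supremum of the probability of $\xi$ after a history that ends with $y$.

\subsection{Notation Required for Proofs}
Fix $M$ and write
\[
d=d_M,\qquad Q=|A|^M,\qquad\Gamma=(|A|+M)\bar r+3d_1,\qquad L_M=(MQ+1)\lceil2\Gamma/d\rceil .
\]
Note that $L_M\ge2MQ\ge|A|+M$. The \emph{window} of a history is the sequence of its last $M$ profiles.

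A \emph{loop} at $x\in\A_M$ is a continuation $\xi$ of $x$ such that $M\le|\xi|\le MQ$, $\xi$ ends with $x$, and $r(\xi\mid x)\le2d$. The \emph{core} $\C$ is the set of $x\in\A_M$ that have a loop.

\begin{lemma}\label{lem:core}
Let $x\in\A_M$ and let $\xi$ be a continuation with $|\xi|\ge L_M$. If no history $x\xi^{\le t}$ with $1\le t\le|\xi|$ has its window in $\C$, then $r(\xi\mid x)\ge2\Gamma$. In particular, $\C\neq\emptyset$.
\end{lemma}

\begin{proof}
Split the times $1,\dots,L_M$ into $\lceil2\Gamma/d\rceil$ stretches of length $MQ+1$. Each stretch contains $Q+1$ times spaced $M$ apart, and two of them have the same window $x'$. Since $x'\notin\C$, the segment between them has resistance more than $2d$ after $x'$. By \eqref{eq:dist} it has resistance more than $d$ after the actual history. Summing over the stretches gives the bound. The core is nonempty because there are arbitrarily long continuations of zero resistance.
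\end{proof}

\begin{definition}
Let $L_M\le L\le\infty$, and let $F$ be a real function on the histories of length at most $M$. For a nonempty proper subset $S$ of $\C$ put
\[
\Phi_F(S)=\min_{x\in S,\ x'\in\C\setminus S}\big(F(x)+R_L(x,x')\big).
\]
We call $F$ \emph{$(M,L)$-balanced} if, for all such $S$ and all $y,z$ of length at most $M$,
\begin{enumerate}
\item[(B1)] $F(z)\le F(y)+R_L(y,z)+2d_{|y|}$;
\item[(B2)] $F(z)\ge\min_{x\in\C}\big(F(x)+R_L(x,z)\big)-3d$;
\item[(B3)] $|\Phi_F(S)-\Phi_F(\C\setminus S)|\le6d$;
\item[(B4)] $0\le\min_{a\in A}F(a)\le d$.
\end{enumerate}
\end{definition}

\subsection{Long-Run Laws Are Balanced}
\begin{lemma}\label{lem:bal}
Let $L_M\le L<\infty$ and $s\le d/(2L\log(3n|A|))$. If $\mu$ is a long-run law of an $s$-approximation $(g',\tau)$, then $F=-\tau\log\mu$ is $(M,L)$-balanced.
\end{lemma}

\begin{proof}
By \eqref{eq:step}, each transition probability $P'^\alpha(b)$ of $g'$ satisfies $|\tau\log P'^\alpha(b)+r(b\mid\alpha)|\le d/L$, where $r$ is the resistance in $g$. Together with \eqref{eq:dist} this gives
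\begin{equation}\label{eq:gibbs}
|F(y\xi)-F(y)-r(\xi\mid y)|\le d_{|y|}+d\qquad\text{for }|\xi|\le L .
\end{equation}
If $y\xi$ ends with $z$ then $F(z)\le F(y\xi)$, so (B1) holds. Condition (B4) holds because $F\ge0$ and $\tau\log|A|\le d$. On histories of length at most $M$ we have $R_L\le(|A|+M)\bar r$, and then $F\le\Gamma$ by (B1) and (B4). So every minimum appearing in (B2) and (B3) is at most $2\Gamma$.

There are at most $(2|A|)^{2L}\le e^{d/\tau}$ pairs $(x,\xi)$ with $x\in\A_M$ and $|\xi|\le L$. By \eqref{eq:gibbs}, for any $\lambda$,
\begin{equation}\label{eq:union}
\sum_{(x,\xi):\ F(x)+r(\xi\mid x)\ge\lambda}\mu(x\xi)\le e^{-(\lambda-3d)/\tau}.
\end{equation}

To prove (B2), let $\lambda$ be the minimum that appears there. Suppose that the stationary process ends with $z$ at time $0$. If its window is some $x\in\C$ at a time in $[-L,0]$, let $\xi$ be the play since that time. Then $r(\xi\mid x)\ge R_L(x,z)$. Otherwise let $x$ be the window at time $-L$ and $\xi$ the play since then. Then $r(\xi\mid x)\ge2\Gamma$ by Lemma~\ref{lem:core}. In both cases $F(x)+r(\xi\mid x)\ge\lambda$, and \eqref{eq:union} gives (B2).

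To prove (B3), say that an \emph{exit from $S$} starts at time $t$ if the window at $t$ is in $S$ and the next window in $\C$ lies outside $S$. Let $\psi(S)$ be the probability of this event. Exits from $S$ and from $\C\setminus S$ alternate, so in any time interval their numbers differ by at most one. By stationarity, $\psi(S)=\psi(\C\setminus S)$.

An exit either finishes within $L$ steps or avoids the core for $L$ steps. So Lemma~\ref{lem:core} and \eqref{eq:union} give $\psi(S)\le e^{-(\Phi_F(S)-3d)/\tau}$. Conversely, let $x\xi$ attain the minimum that defines $\Phi_F(S)$. Whenever $x\xi$ occurs, an exit from $S$ starts at one of at most $L$ specified times. Hence $L\psi(S)\ge\mu(x\xi)\ge e^{-(\Phi_F(S)+2d)/\tau}$. As $L\le e^{d/\tau}$, we obtain $|\tau\log\psi(S)+\Phi_F(S)|\le3d$. The same bound holds for $\C\setminus S$, and (B3) follows.
\end{proof}

\subsection{An Entropy Bound for Balanced Functions}
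\begin{lemma}\label{lem:unique}
If $F$ and $F'$ are both $(M,L)$-balanced, then $|F(z)-F'(z)|\le\Delta_M+11d$ for all $|z|\le M$.
\end{lemma}

\begin{proof}
Let $D=F-F'$. Let $D_-$ and $D_+$ be its minimum and maximum on $\C$, and put $\Delta=D_+-D_-$.

\emph{Step 1: the set $D(\C)$ has no gap longer than $12d$.} Let $t_-<t_+$ be consecutive values in $D(\C)$, and let $S=\{x\in\C:D(x)\ge t_+\}$. Then
\[
\Phi_F(S)\ge\Phi_{F'}(S)+t_+,\qquad\Phi_F(\C\setminus S)\le\Phi_{F'}(\C\setminus S)+t_- .
\]
Subtracting and applying (B3) to both functions gives $t_+-t_-\le12d$.

\emph{Step 2: short blocks of a loop reveal $D$.} Let $\xi$ be a loop at $x$, and let $y$ be a block of length $m\le M$ in the periodic sequence $\cdots\xi\xi\xi\cdots$. Since $\xi$ ends with $x$, we can write $\xi=\xi_1\xi_2$ so that $x\xi_1$ ends with $y$. By (B1), $F(y)\le F(x)+4d$.

In the other direction, $y\xi_2\xi$ ends with $x$ and $|\xi_2\xi|\le2MQ\le L$. By \eqref{eq:dist},
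\[
r(\xi_2\xi\mid y)\le r(\xi_2\mid x\xi_1)+r(\xi\mid x\xi)+d_m\le2d+3d+d_m .
\]
So (B1) gives $F(x)\le F(y)+8d_m$. The same bounds hold for $F'$, and hence $|D(y)-D(x)|\le16d_m$.

\emph{Step 3: $\Delta\le\Delta_M$.} Assume $\Delta>0$, and let $Z$ be uniform on $[D_-,D_+]$. Choose $x\in\C$ with $D(x)$ nearest to $Z$, breaking ties in a fixed order. By Step~1, $|D(x)-Z|\le6d$. Let $Y$ be the periodic repetition of a fixed loop at $x$, with uniformly random phase. Then $Y$ is a stationary process with values in $A$. By Step~2, every block $y$ of $Y$ with length $m\le M$ satisfies
\[
|D(y)-Z|\le22d_m .
\]

Consider two adjacent blocks $y,y'$ of length $m$. Under their joint law, the event $|D(y)-D(y')|\le44d_m$ has probability one. The product of their marginal laws is realized by taking the two blocks from independent copies $(Z,Y)$ and $(Z',Y')$. There the same event forces $|Z-Z'|\le88d_m$, so it has probability at most $176d_m/\Delta$. The mutual information of the two blocks is the relative entropy between these two laws, so it is at least $\log^+(\Delta/(176d_m))$.

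Let $\mathsf H_m$ be the Shannon entropy of a block of $Y$ of length $m$. The mutual information equals $2\mathsf H_m-\mathsf H_{2m}$, so
\[
\frac1{2m}\log^+\frac{\Delta}{176d_m}\le\frac{\mathsf H_m}{m}-\frac{\mathsf H_{2m}}{2m}.
\]
Sum over the powers of two $m\le M$. The right side telescopes to at most $\mathsf H_1\le\log|A|$. Thus $\Delta$ satisfies \eqref{eq:Delta}.

\emph{Step 4: extension from the core.} By (B1) and (B2), $F(z)-\min_{x\in\C}(F(x)+R_L(x,z))$ lies in $[-3d,2d]$, and likewise for $F'$. So all values of $D$ lie in $[D_--5d,D_++5d]$. By (B4), $D\le d$ at a profile minimizing $F$, and $D\ge-d$ at a profile minimizing $F'$. Hence $|D|\le\Delta+11d$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Take $s_M=d_M/(2L_M\log(3n|A|))$ and apply Lemmas~\ref{lem:bal} and~\ref{lem:unique} with $L=L_M$. For exponential memory, both $1/d_M$ and $L_M$ grow at most exponentially in $M$.
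\end{proof}

\section{Proof of Theorem~\ref{thm:tree}}\label{sec:tree}
Subtract a constant from $W$ so that $\min_EW=0$, and put $G(z)=\min_{a\in E}(W(a)+\rho(a,z))$. Fix $M$. Letting $\tau\to0$ in Lemma~\ref{lem:bal} shows that $V$ is $(M,L)$-balanced for every finite $L\ge L_M$. Since $R_L\downarrow R$, it is also $(M,\infty)$-balanced. It suffices to show the same for $G$, because then Lemma~\ref{lem:unique} gives $V=G$ as $M\to\infty$.

We first record some consequences of \eqref{eq:dist}. If $a\in E$ and $\alpha$ ends with $[a]_m$, then $r([a]_k\mid\alpha)\le d_m$ for all $k$. To see this, compare $\alpha$ with $[a]_{m'}$ and let $m'\to\infty$. It follows that $[a]_M\in\C$ and that every $\rho_{ab}$ is finite. Also,
\begin{align}
\rho(a,z)&\le\rho(a,y)+R(y,z)+d_{|y|}&&\text{for all }y,z,\label{eq:tri}\\
R([a]_M,z)&\le\rho(a,z)+d&&\text{for }|z|\le M.\label{eq:anchor}
\end{align}
Finally, $\rho(a,[a]_k)=0$, so $G([a]_k)\le W(a)$.

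Condition (B1) follows from \eqref{eq:tri}, and (B4) from $\min_EW=0$. If $a$ attains the minimum in $G(z)$, then \eqref{eq:anchor} gives $G(z)\ge G([a]_M)+R([a]_M,z)-d$, which proves (B2).

For (B3) we need a property of trees. For any $a,b\in E$ there is a sequence $b=b_0,\dots,b_l=a$ in $E$ with
\begin{equation}\label{eq:return}
W(b_j)+\rho_{b_jb_{j+1}}\le W(a)+\rho_{ab}\qquad(0\le j<l).
\end{equation}
Indeed, consider the chain on $E$ that moves from $c$ to $c'\ne c$ with probability $|E|^{-1}e^{-\rho_{cc'}/\tau}$. By the tree theorem its stationary weights are $e^{-(W(c)+o(1))/\tau}$. Suppose that the set of states reachable from $b$ by steps satisfying \eqref{eq:return} did not contain $a$. Then the stationary flux out of this set would be exponentially smaller than the flux into it along $a\to b$, which is impossible.

Now write $\Phi:=\Phi_G(S)=G(x)+R(x,x')$ with $x\in S$ and $x'\in\C\setminus S$, and write $G(x)=W(a)+\rho(a,x)$. Choose $b\in E$ with $R(x',[b]_k)=0$ for all $k$. Two uses of \eqref{eq:tri} give $W(a)+\rho_{ab}\le\Phi+2d$. With the $b_j$ from \eqref{eq:return}, consider the sequence
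\[
x',\ [b_0]_M,\ \dots,\ [b_l]_M,\ x
\]
in $\C$. Each consecutive pair $(y,z)$ satisfies $G(y)+R(y,z)\le\Phi+3d$. For the first pair this follows from \eqref{eq:tri}, for the middle pairs from \eqref{eq:anchor} and \eqref{eq:return}, and for the last pair from \eqref{eq:anchor}. Some pair leads from $\C\setminus S$ into $S$, so $\Phi_G(\C\setminus S)\le\Phi_G(S)+3d$. Exchanging $S$ with its complement completes (B3). \qed

\section{Proof of Theorem~\ref{thm:sharp}}\label{sec:sharp}
When \eqref{eq:F} fails, recent play has room to store an infinite cascade of counters. Each counter passes its carries to the next coarser level, and the coarsest level moves a height that is visible in the current profile. At temperature $\tau_K$ the levels up to $K$ work reliably, while the input to level $K$ is noise. We arrange for noise to read as $(-1)^K$, so the height drifts up for even $K$ and down for odd $K$.

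The storage follows the pattern of a Toeplitz sequence \cite{jk}. Hierarchies of levels also appear in \cite{gacs}, and alternation between scales was used in \cite{ch} to prevent the convergence of Gibbs measures.

\subsection{The Game}
Let $\ell_k=3k+\lceil\log_2^+(1/\omega_{2^{k+2}})\rceil$ and $B_k=2^{\ell_k}$. Since \eqref{eq:F} fails, $\sum_k\ell_k2^{-k}<\infty$. Fix $\kappa\ge1$ with $\sum_{k\ge\kappa}(2\ell_k+1)2^{-k}\le1$.

For each $k\ge\kappa$ choose a residue $c_k$ and two sets $X_k,J_k$ of $\ell_k$ residues modulo $2^k$, so that all the corresponding subsets of $\mathbb Z$ are pairwise disjoint. The choice of $\kappa$ allows this to be done greedily in increasing order of $k$. Residues modulo $2^k$ are represented in $\{0,\dots,2^k-1\}$. Put
\[
\delta_k=\prod_{j=\kappa+1}^kB_j^{-1},\qquad b=b_\kappa=2^{\kappa+2},\qquad b_k=2^k\delta_{k-1}\ \ (k>\kappa),\qquad H=50b .
\]
Then $\delta_\kappa=1$, and $b_{k+1}\le b_k/2$ for all $k\ge\kappa$.

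A \emph{symbol} is a triple $(p,v,u)$ consisting of a phase $p\in\mathbb Z/2^\kappa\mathbb Z$, a height $v\in\{0,\dots,H\}$, and a bit $u$. Identify the set $\Sigma$ of symbols with $\mathbb Z/|\Sigma|\mathbb Z$, and let $A_i=\Sigma$ for every agent. The symbol of a profile is the sum of its actions, so any revising agent can produce any symbol. Let $(p^t,v^t,u^t)$ be the symbol at time $t$, with a fixed symbol at all times $t\le0$. The following quantities are functions of the symbols before time $t$.

\emph{Clocks.} Let $p_\kappa(t)=p^{t-1}+1\bmod2^\kappa$. For $k>\kappa$, take $j\in\{1,\dots,2^{k-1}\}$ with $j\equiv p_{k-1}(t)-c_{k-1}\pmod{2^{k-1}}$, and let
\[
p_k(t)=c_{k-1}+j+2^{k-1}u^{t-j}\bmod2^k .
\]
Thus $p_k(t)\equiv p_{k-1}(t)\pmod{2^{k-1}}$ for every history.

\emph{Counters and inputs.} At time $t$, level $k$ reads the word whose position $i$ holds $u^{t-p_k(t)-2^k+i}$, for $0\le i<2^k$. The positions in $X_k$ give the binary digits of a counter $z_k(t)\in\{0,\dots,B_k-1\}$. The positions in $J_k$ encode an input $e_k(t)$. It equals $0$ if these bits are all zero, $-(-1)^k$ if they are all one, and $(-1)^k$ otherwise. For $k>\kappa$ define the updated counter $z'_k(t)\in\{0,\dots,B_k-1\}$ and the carry $f_k(t)\in\{-1,0,1\}$ by
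\[
z_k(t)+e_k(t)=z_k'(t)+B_kf_k(t).
\]

\emph{Rules.} Level $\kappa$ prescribes $p^t=p_\kappa(t)$, and prescribes that $v^t$ be $v^{t-1}+e_\kappa(t)$ clipped to $[0,H]$. Level $k>\kappa$ prescribes the bit $u^t$ in three cases:
\begin{enumerate}
\item[(a)] if $p_{k-1}(t)=c_{k-1}$, the bit is $(p_k(t)-c_{k-1})/2^{k-1}$;
\item[(b)] if $p_k(t)\in X_k$, it is the corresponding digit of $z'_k(t)$;
\item[(c)] if $p_{k-1}(t)\in J_{k-1}$, it is the corresponding bit of a fixed word that encodes the input $f_k(t)$ at level $k-1$.
\end{enumerate}
By disjointness, at most one level prescribes $u^t$. A violation of the prescription of level $k$ is an \emph{error of level $k$}, and it carries the penalty $b_k$. The common utility of a profile is minus the total penalty of its symbol. Whichever agent revises, the next symbol is drawn with probability proportional to $e^{-\text{penalty}/\tau}$. In particular, $u^t$ and $(p^t,v^t)$ are conditionally independent given the past.

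The prescription of level $k$ depends only on the last $2^{k+1}$ symbols. So the sum in the definition of memory is at most $\sum_{k\ge\kappa:\,2^{k+1}>m}2^{k+1}b_k$. For $k\ge\kappa+2$,
\[
2^{k+1}b_k\le2^{2k+1}/B_{k-1}\le16\cdot2^{-k}\omega_{2^{k+1}},
\]
and the same bound holds for $k=\kappa,\kappa+1$ with a larger constant. The sum therefore tends to zero, so that Proposition~\ref{prop:limit} applies, and it is at most $C\omega_m$. Dividing all utilities by $C$ gives memory $\omega$ and only rescales the temperature. We work with the undivided utilities.

\subsection{Propagation of Inputs}
For an interval $\T$ of times let $S_k(\T)=\sum_{t\in\T}e_k(t)$.

\begin{lemma}\label{lem:div}
Let $K>\kappa$. If the errors of level at most $K$ in $\T$ have total penalty less than $b$, then $|S_\kappa(\T)-\delta_KS_K(\T)|\le18b$.
\end{lemma}

\begin{proof}
If there is no error of level at most $k$ at time $t$, then $p_k(t+1)=p_k(t)+1\bmod2^k$. This is clear for $k=\kappa$. For larger $k$ it follows by induction: either $j$ increases by one and the same bit is read, or $j=2^{k-1}$ and rule (a) applies.

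Call $2^k$ consecutive times with clock values $p_k=0,\dots,2^k-1$ a \emph{$k$-frame}. Let $k>\kappa$, and suppose first that $\T$ has no error of level at most $k$. Then $\T$ consists of consecutive $k$-frames, with union $\T'$, and at most $2^{k+1}-2$ other times.

The values $z_k,e_k,z_k',f_k$ are constant on each frame. By rule (b), the value of $z_k'$ in one frame is the value of $z_k$ in the next. Telescoping gives
\[
\Big|\sum_{t\in\T'}f_k(t)-S_k(\T')/B_k\Big|\le2^k .
\]
By rule (c), $e_{k-1}(t+2^{k-1})=f_k(t)$ whenever both times lie in $\T'$. So $S_{k-1}(\T')$ differs from $\sum_{t\in\T'}f_k(t)$ by at most $2^k$. Each time outside $\T'$ contributes at most $2$, and hence $|S_{k-1}(\T)-S_k(\T)/B_k|\le6\cdot2^k-4$.

In general, let $\nu_k$ be the number of errors of level at most $k$ in $\T$. Cutting $\T$ at those errors gives
\[
|S_{k-1}(\T)-S_k(\T)/B_k|\le6\cdot2^k(1+\nu_k).
\]
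Multiply by $\delta_{k-1}$ and sum over $\kappa<k\le K$. Since $\sum_{k>\kappa}b_k\le b$ and $\sum_{k\ge j}b_k\le2b_j$, the total is at most $6\sum_{k=\kappa+1}^Kb_k(1+\nu_k)\le6b+12b$.
\end{proof}

\subsection{Oscillation of the Long-Run Law}
Let $K$ be large and even, and put
\[
\tau=\tau_K=b_{K+1}=2^{K+1}\delta_K,\qquad T=2H/\delta_K .
\]
Condition on any history, and call the next $T$ times the \emph{horizon}. We bound the probabilities of two bad events.

First, let $\mathcal E$ be the total penalty of the errors of level at most $K$ in the horizon. Since $b_K/\tau=B_K/2$, each step multiplies the conditional expectation of $e^{\mathcal E/(2\tau)}$ by at most $(1+|\Sigma|e^{-B_K/4})^2$. We have $B_K\ge8^K$ and $\log_2(1/\delta_K)\le\sum_{k=\kappa}^K\ell_k\le2^K$, so $Te^{-B_K/4}\to0$. For large $K$, Markov's inequality gives
\[
\Pr(\mathcal E\ge b)\le2e^{-b/(2\tau)}\le2e^{-1/\tau}.
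\]

Second, call a $K$-frame within the horizon \emph{exceptional} if its bits at the positions $J_K$ are all equal. Those bits are prescribed by level $K+1$, whose penalty equals $\tau$. So each of them takes either value with conditional probability at most $e/(1+e)<3/4$. Given the past, an exceptional frame therefore starts at a given time with probability at most $2(3/4)^{3K}$. Distinct $K$-frames are disjoint. With $j=\lceil1/\tau\rceil$ we have $T/j\le4H2^K$, so for large $K$ the probability of $j$ or more exceptional frames is at most
\[
\binom Tj\big(2(3/4)^{3K}\big)^j\le\big(8eH(27/32)^K\big)^j\le e^{-1/\tau}.
\]

Suppose that neither event occurs, and let $\nu$ be the number of errors of level at most $K$ in the horizon. Consider a time $t$ in the horizon whose $2^{K+1}$ predecessors lie in the horizon and contain no such error. The word read by level $K$ at time $t$ is then a $K$-frame, so $e_K(t)=1$ unless that frame is exceptional. Each frame is read at no more than $2^K$ such times. Hence the number of times in the horizon with $e_K(t)\ne1$ is at most
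\[
2^{K+1}(1+\nu)+2^K/\tau=\frac{\tau(1+\nu)+1/2}{\delta_K}\le\frac{2b}{\delta_K},
\]
where we used $\tau\nu\le\mathcal E<b$. By Lemma~\ref{lem:div}, every subinterval $\T$ of the horizon satisfies
\begin{equation}\label{eq:drift}
S_\kappa(\T)\ge\delta_K|\T|-22b .
\end{equation}

Since $\mathcal E<b$, there is no error of level $\kappa$, so the height follows its rule. It must reach $H$, because otherwise \eqref{eq:drift} would raise it by at least $2H-22b>H$. Applying \eqref{eq:drift} after its last visit to $H$ shows that the final height is at least $H-22b>H/2$.

Let $A^-$ be the set of profiles whose symbol has height at most $H/2$, and let $A^+=A\setminus A^-$. From any history, play is in $A^-$ after $T$ steps with probability at most $3e^{-1/\tau_K}$. Hence $\mu_{\tau_K}(A^-)\le3e^{-1/\tau_K}$. For odd $K$ a frame that is not exceptional gives the input $-1$. The same argument then leaves the final height at most $22b$, so $\mu_{\tau_K}(A^+)\le3e^{-1/\tau_K}$.

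These are the bounds in the theorem. They show that $\liminf_{\tau\to0}\mu_\tau(a)=0$ for every $a$. If $V(a)$ existed for every $a\in A$, it would be positive for every $a$, contradicting $\sum_a\mu_\tau(a)=1$. \qed

\end{document}
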